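# Distributed Expectile Regression Curves Under a Bit Budget: Functional Normality and the Sharp Efficiency Loss

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The surrogate loss estimator for distributed expectile regression is known to be asymptotically normal at one expectile level, when a fixed number of machines exchange real vectors. We estimate the whole coefficient curve on a compact interval of levels, with an average upload of $B$ bits per machine. Broadcasts and shared randomness are not charged. The dimension is fixed, the observations are i.i.d., and we assume moment conditions and a bounded conditional density. For any number of machines and any local sample size, a three-round surrogate loss estimator is uniformly asymptotically equivalent to the pooled estimator whenever $B\to\infty$, however slowly. For a fixed $B\ge12$ and a growing number of machines, a tuned version still has a Gaussian process limit at the root-$N$ rate. When the local sample size also grows, we prove a lower bound for all interactive protocols that matches the tuned version up to $2\log_2(B+1)+4$ bits. Under a correctly specified linear model and two further regularity conditions, the smallest asymptotic excess risk in this regime is $(c_*\Lambda^4+o(1))B^{-3}$ as $B\to\infty$, where $c_*\approx0.971$ and $\Lambda$ is explicit.

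**INDEX TERMS** Expectile regression, surrogate loss, distributed statistical learning, functional central limit theorem, communication lower bound.

## I. INTRODUCTION

Large data sets are often held by many machines, and moving information between them can cost more than computing with it. Averaging local estimators is cheap, but their bias limits the number of machines. The surrogate loss method [1], [2] corrects the loss on a master machine with gradients from the others. Repeating the correction brings the estimator closer to the pooled one [2], [3].

Expectile regression, introduced by Newey and Powell [4], uses the loss
$$\phi_\tau(t)=w_\tau(t)\,t^2,\qquad w_\tau(t)=|\tau-\mathbb 1(t<0)|.$$
Hu, Li and Wu [5] applied the surrogate loss method to it. Their main theorem gives asymptotic normality at a single level $\tau$ for a fixed number $K$ of machines. The variance is that of the pooled estimator when the initial value is accurate enough. Later work covers penalized estimation [6], increasing dimension [7], robust losses [8] and $L^k$-quantiles [9]. As far as we know, these results all concern a fixed level and real-valued messages.

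Heteroscedasticity and skewness, however, show in the way the coefficients change with $\tau$. The closest result we know for a whole coefficient curve concerns quantile regression. With $N$ observations, Volgushev, Chao and Cheng [10] recover the pooled limit process when $K=o(\sqrt N/\log N)$ and every machine reports at many more than $N^{1/(2\eta)}$ levels, where $\eta$ is the smoothness of the curve. The message length thus grows polynomially in $N$.

A separate literature counts bits. Interaction gives the pooled rate for a Gaussian mean with a bounded number of bits per coordinate and machine [11]. Fisher information yields general lower bounds [12], [13], and one-bit location estimation is studied in [14]. The exact trade-off between rate and error for many noisy Gaussian observers is known from the CEO problem of information theory [15], [16]. These results do not cover a regression curve with an unknown error law.

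This article strengthens the main theorem of [5] as follows, under the conditions of Section IV.

1. The pooled limit holds for the whole curve, with no restriction on $K$ or the local sample size $n$, whenever the average number of uploaded bits per machine diverges.
2. When $K\to\infty$, a bounded number of bits per machine already gives a root-$N$ functional central limit theorem.
3. When $n,K\to\infty$, no protocol with a bounded budget is fully efficient. For the linear model we find the smallest loss for large budgets, including its constant.

Several ingredients are borrowed. Our encoder is the greedy rejection sampler of [17]; see also [18], [19]. Compression with exactly Gaussian error has been used for mean estimation in [20], [21]. Our loss function $V$ is the Gaussian CEO trade-off summed over eigendirections. The lower bound follows the Fisher information approach of [12], [13], and the eigenvalue calculation uses the localization method of Birman and Solomyak [22].

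Section II formulates the problem and Section III gives the algorithm. Section IV states the theorems, Section V evaluates an example, and Section VI discusses limitations. The proofs are in the Appendix.

## II. EXPECTILE CURVES WITH DISTRIBUTED DATA

Let $(x,y)\in\mathbb R^p\times\mathbb R$ have law $P$. Each of $K$ machines holds $n$ independent copies, and $N=nK$. Machine 1 is the master. Write $P_k$ for the empirical measure on machine $k$, and $\bar P_{K'}=K'^{-1}\sum_{k\le K'}P_k$.

Fix $\mathcal T=[\tau_L,\tau_U]$ with $0<\tau_L<\tau_U<1$. We write $|\cdot|$ for Euclidean and operator norms. For a curve $u:\mathcal T\to\mathbb R^p$, the supremum norm, $L^2$ norm and Lipschitz constant are $\|u\|_\infty$, $\|u\|_2$ and $\mathrm{Lip}(u)$.

For a measure $Q$, define
$$L_Q(\tau,\beta)=\tfrac12Q\,\phi_\tau(y-x^T\beta),\qquad g_Q=-\nabla_\beta L_Q,\qquad H_Q(\tau,\beta)=Q[w_\tau(y-x^T\beta)xx^T].$$
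If $Q$ is a probability measure with $Q(xx^T)$ positive definite, let $\beta_Q(\tau)$ be the unique minimizer of $L_Q(\tau,\cdot)$. The target is $\beta_0=\beta_P$, and the pooled estimator is $\beta_N=\beta_{\bar P_K}$. Under the linear expectile model, $\beta_0$ is the true coefficient curve.

Suppose the master has a working sample with empirical measure $\tilde P$, a pilot curve $b$, and an estimate $\hat g(\tau)$ of $g_P(\tau,b(\tau))$. The surrogate loss update is
$$b^+(\tau)=\arg\min_{\beta\in\mathbb R^p}\Big\{L_{\tilde P}(\tau,\beta)+\big\langle g_{\tilde P}(\tau,b(\tau))-\hat g(\tau),\beta\big\rangle\Big\}.\tag{1}$$
With $\tilde P=P_1$ and the exact pooled gradient, this is the update of [5].

In a **$B$-bit protocol**, the machines share a random seed that is independent of the data. At each step the master chooses a worker and sends it an arbitrary message, and the worker returns one bit. Each party may use everything it has seen. At most $KB$ bits are returned in total, and then the master outputs a curve. The number of rounds is unrestricted.

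## III. INDEX-CODED SURROGATE LOSS ALGORITHM

Each worker describes its entire gradient curve by one integer, which points into a shared list of Gaussian curves.

Fix $D=2^{\ell_0}$ with $\ell_0\ge0$. Let $v(u)\in\mathbb R^{p(D+1)}$ collect the values of $u$ at the $D+1$ equally spaced points of $\mathcal T$, and let $\iota(v)$ be the piecewise linear curve with these values. More generally, $\Pi_J$ denotes linear interpolation on $J$ equal intervals. Every continuous curve has the Faber–Schauder expansion
$$u=\iota(v(u))+\sum_{\ell\ge\ell_0}\sum_{i=1}^{2^\ell}u_{\ell i}\Delta_{\ell i}.$$
Here $\Delta_{\ell i}$ is the tent of height one on the $i$th of $2^\ell$ equal intervals. The coefficient $u_{\ell i}$ is the value of $u$ at the midpoint of that interval minus its average at the endpoints.

For a positive definite $\Omega$ and $\sigma>0$, let $\nu_\Omega$ be the law of
$$W=\iota(\zeta)+\sigma\sum_{\ell\ge\ell_0}2^{-\ell/4}\sum_i\zeta_{\ell i}\Delta_{\ell i},\tag{2}$$
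where $\zeta\sim N(0,\Omega)$ and the $\zeta_{\ell i}\sim N(0,I_p)$ are independent.

**Encoder.** Let $\Xi$ be positive semidefinite. The seed supplies independent curves $Y_1,Y_2,\ldots$ with law $\nu_{\Omega+\Xi}$. To encode a Lipschitz curve $u$, let $F_u$ be the density of the law of $u+W$ with respect to $\nu_{\Omega+\Xi}$. Set
$$\theta_0=0,\qquad\alpha_i=E(F_u(Y_1)-\theta_{i-1})_+,\qquad\theta_i=\theta_{i-1}+\alpha_i.$$
The worker accepts $Y_i$ with probability $\min\{1,(F_u(Y_i)-\theta_{i-1})_+/\alpha_i\}$. It sends the first accepted index $i^*$ in the Elias prefix code [23], whose length is at most
$$\mathrm{len}(\log_2i^*),\qquad\mathrm{len}(t)=t+2\log_2(1+t)+1.\tag{3}$$
The master reads off $Y_{i^*}$. By Lemma 2, the error $Y_{i^*}-u$ has law $\nu_\Omega$, whatever $u$ is.

**Update$(b,K')$.** The master broadcasts $b$ and the code parameters. Machine $k\le K'$ forms $U_k(\tau)=\sqrt n\,g_{P_k}(\tau,b(\tau))$. Each worker encodes its curve with fresh randomness, so the master obtains $U_k+W_k$, where $W_1=0$. It returns (1) with $\hat g=(K'\sqrt n)^{-1}\sum_{k\le K'}(U_k+W_k)$.

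> **Algorithm 1.** Put $K_1=\lceil K^{4/5}\rceil$, $m=\max(n,K_1)$ and $J=\lceil K_1^{1/2}\rceil$.
>
> 1. If $n\ge K_1$, set $\tilde P=P_1$. Otherwise, each of the first $K_1$ machines sends its first observation, rounded to multiples of $1/m$ and Elias coded with signs. Let $\tilde P$ be the empirical measure of these rounded observations.
> 2. Compute $\tilde\beta=\beta_{\tilde P}$ and $\check\beta=\text{Update}(\tilde\beta,K_1)$.
> 3. Put $\bar\beta=\tilde\beta+\Pi_J(\check\beta-\tilde\beta)$ and return $\hat\beta=\text{Update}(\bar\beta,K)$.
>
> If a step is undefined, or more than $KB$ bits would be needed, stop and return $0$.

We use two choices of code parameters. The **plain code** has $D=1$, $\sigma=B^{-1/3}$, $\Omega=\sigma^2I$ and $\Xi=0$.

The **tuned code** has $\sigma=1$ and requires $B\ge12$. Define
$$B_*=B-2\log_2(B+1)-4>0,\qquad r_\mu(\lambda)=\operatorname{arcsinh}\sqrt{\frac{\lambda}{4\mu}},\qquad\omega_\mu(\lambda)=\mu\big(1-e^{-2r_\mu(\lambda)}\big).$$
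Let $\tilde\psi(\tau)=x\,w_\tau(y-x^T\tilde\beta(\tau))(y-x^T\tilde\beta(\tau))$ and $\tilde A(\tau)=H_{\tilde P}(\tau,\tilde\beta(\tau))^{-1}$. Define symmetric matrices by
$$\Xi=\tilde P[v(\tilde\psi)v(\tilde\psi)^T],\qquad v^TMv=\|\tilde A\,\iota(v)\|_2^2,\qquad\hat\Gamma=M^{1/2}\Xi M^{1/2}.$$
Choose $\hat\mu>0$ with $\operatorname{tr}r_{\hat\mu}(\hat\Gamma)=B_*\ln2$, and set
$$\Omega=M^{-1/2}\omega_{\hat\mu}(\hat\Gamma)M^{-1/2}+D^{-1}I.\tag{4}$$

*Remark 1:* The noise (2) is small in the supremum norm but much rougher than the expectile gradient, which is Lipschitz in $\tau$. Shifting the noise by the gradient therefore costs only finite relative entropy. Since the noise is centered and independent across workers, it averages out like sampling error.

## IV. ASYMPTOTIC ANALYSIS

The law $P$ and the interval $\mathcal T$ are fixed. We use the following conditions.

- **(C1)** $E|x|^4<\infty$, $E[(1+|x|^2)y^2]<\infty$, and $\Sigma=Exx^T$ is positive definite.
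- **(C2)** Given $x$, the response has a density $f(\cdot\mid x)$ bounded by a constant.
- **(C3)** $E|x|^5<\infty$. For almost every $x$, the conditional $\tau$-expectile of $y$ is $x^T\beta_0(\tau)$ for all $\tau\in\mathcal T$, and $\tau\mapsto f(x^T\beta_0(\tau)\mid x)$ is continuous.

Only Theorem 4 uses (C3). Compared with [5], (C1) asks for more moments and (C2) is new. On the other hand, Theorems 1–3 allow heteroscedasticity and misspecification, and need no compact parameter space.

Put
$$\psi(\tau)=x\,w_\tau(y-x^T\beta_0(\tau))(y-x^T\beta_0(\tau)),\qquad A(\tau)=H_P(\tau,\beta_0(\tau))^{-1}.$$
Let $\Gamma$ be the covariance operator of $A\psi$ on $L^2(\mathcal T;\mathbb R^p)$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $G$ be a centered continuous Gaussian process with this covariance. The arrow $\Rightarrow$ denotes weak convergence in $C(\mathcal T;\mathbb R^p)$.

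**Theorem 1 (Oracle property of the curve).** Assume (C1)–(C2). Let $N\to\infty$ with arbitrary $n,K\ge1$, and let $B\to\infty$. Algorithm 1 with the plain code satisfies
$$\sqrt N\|\hat\beta-\beta_N\|_\infty=O_p(N^{-1/6}+B^{-1/3}),\qquad\sqrt N(\hat\beta-\beta_0)\Rightarrow G.$$

*Remark 2:* Suppose that $\varepsilon=y-x^T\beta_0(\tau)$ is independent of $x$. Then $G(\tau)$ has covariance $E[w_\tau(\varepsilon)^2\varepsilon^2]\,(Ew_\tau(\varepsilon))^{-2}\Sigma^{-1}$. This is the pooled limit obtained for one level and fixed $K$ in [5, Theorem 2 and Remark 2].

For fixed budgets we compare protocols by their local asymptotic minimax risk. Let $s(x,y)\in\mathbb R^d$ be bounded with $Ps=0$. Put $dP^h=(1+h^Ts/\sqrt N)\,dP$, and let $E_h$ denote expectation when the data follow $P^h$. For a sequence of estimators, define
$$\mathcal R(\hat\beta)=\sup_{d,s,c,\kappa}\ \liminf_{N\to\infty}\ \sup_{h\in[-c,c]^d}E_h\min\big\{\kappa,\ N\|\hat\beta-\beta_{P^h}\|_2^2\big\},$$
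where $c$ and $\kappa$ range over the positive numbers. The pooled estimator has risk $\operatorname{tr}\Gamma$. The excess over this value is governed by
$$V(B)=\min\Big\{\sum_j\frac{\lambda_j}{4^{B_j}-1}:\ B_j>0,\ \sum_jB_j\le B\Big\}.\tag{5}$$
Lemma 5 shows that $0<V(B)<\infty$ for every $B>0$.

**Theorem 2 (Functional normality with a fixed budget).** Assume (C1)–(C2). Fix $B\ge12$ and let $K\to\infty$, with arbitrary $n\ge1$. For every sufficiently large fixed $D$, Algorithm 1 with the tuned code satisfies
$$\sqrt N(\hat\beta-\beta_0)\Rightarrow G+AW^{(D)},$$
where $W^{(D)}$ is a centered continuous Gaussian process independent of $G$. Moreover,
$$\mathcal R(\hat\beta)=\operatorname{tr}\Gamma+E\|AW^{(D)}\|_2^2,\qquad\lim_{D\to\infty}E\|AW^{(D)}\|_2^2=V(B_*).$$

**Theorem 3 (Lower bound for all protocols).** Assume (C1)–(C2). Fix $B>0$ and let $n,K\to\infty$. Every sequence of $B$-bit protocols satisfies
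$$\mathcal R(\hat\beta)\ge\operatorname{tr}\Gamma+V(B).$$
In particular, none satisfies $\sqrt N\|\hat\beta-\beta_N\|_2\to0$ in probability.

Thus, when $n,K\to\infty$, the oracle property is attainable exactly when $B\to\infty$.

Along a given sequence $n,K\to\infty$, let $\mathcal R^*(B)$ be the infimum of $\mathcal R$ over sequences of $B$-bit protocols. For $B\ge12$, Theorems 2 and 3 give
$$V(B)\le\mathcal R^*(B)-\operatorname{tr}\Gamma\le V\big(B-2\log_2(B+1)-4\big).\tag{6}$$

**Theorem 4 (Sharp efficiency loss).** Assume (C1)–(C3). Define
$$\Theta(\tau)=(2\tau-1)^2E\big[f(x^T\beta_0(\tau)\mid x)\,(x^T\beta_0'(\tau))^3xx^T\big],\qquad\Lambda=\int_{\mathcal T}\operatorname{tr}\big[(A\Theta A)^{1/4}\big]\,d\tau.$$
Then
$$\lim_{B\to\infty}B^3\big(\mathcal R^*(B)-\operatorname{tr}\Gamma\big)=c_*\Lambda^4,\qquad c_*=\frac{\gamma^4}{6\pi^4(\ln2)^3}\approx0.971,$$
where $\gamma=\int_0^\infty(\sinh r)^{-1/2}dr\approx3.708$.

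## V. NUMERICAL EXAMPLE

This section evaluates the constants; it is not a simulation. Let $y=x^T\beta+\varepsilon$, with $\varepsilon$ uniform on $(0,1)$ and independent of $x$. Suppose that $x$ contains an intercept, $\Sigma=I_p$ and $E|x|^5<\infty$. Take $\mathcal T=[0.1,0.9]$.

The $\tau$-expectile of $\varepsilon$ is $\sqrt\tau/(\sqrt\tau+\sqrt{1-\tau})$. Writing it as $(1+t)/2$ and changing variables gives
$$\operatorname{tr}\Gamma=\frac p{12}\int_{-1/2}^{1/2}\Big(\frac{1-t^2}{1+t^2}\Big)^2dt\approx0.0621\,p,$$
$$\Lambda=2^{1/4}p\int_{-1/2}^{1/2}\frac{|t|^{1/2}\,dt}{(1-t^2)^{1/4}(1+t^2)^{1/2}}\approx0.549\,p.$$
For large $B$, the smallest relative loss over the whole curve is therefore about $1.42\,(p/B)^3$.

## VI. DISCUSSION

The upload per machine needed for an expectile curve depends on the tolerated loss of efficiency, and need not grow with $N$ or $K$. When $\Lambda>0$, doubling a large budget divides the smallest loss by about eight. Three rounds attain the same leading constant as unlimited interaction.

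The results have limits. The dimension is fixed and the levels stay away from $0$ and $1$. The budget is an average over machines and excludes broadcasts. The encoder may scan a very long list, and we make no claim of computational efficiency. We also do not determine $\mathcal R^*(B)$ inside the bracket (6). Fast encoders, growing dimension and extreme levels are natural next problems.

## APPENDIX: PROOFS OF THE THEOREMS

Conditions (C1)–(C2) hold throughout. Constants $C$ depend only on $P$ and $\mathcal T$, while $C_D$ and stochastic order symbols may also depend on $D$. We first analyze Algorithm 1 without the budget stop, and then show that the stop has vanishing probability.

### A. Preliminary lemmas

For a signed measure $Q$, integration along a segment gives
$$g_Q(\tau,\beta)-g_Q(\tau,\beta')=-\bar H_Q\,(\beta-\beta'),\qquad\bar H_Q=\int_0^1H_Q(\tau,\beta'+t(\beta-\beta'))\,dt.\tag{A.1}$$
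For a probability measure and $\tau\in\mathcal T$, we have $\bar H_Q\succeq\min(\tau_L,1-\tau_U)\,Q(xx^T)$. In particular, $\beta_0$ is bounded. Also, $g_Q$ is affine in $\tau\in[0,1]$, with slope $q_Q(\beta)=Q(x|y-x^T\beta|)$.

Put $\rho=1+\|\beta_0\|_\infty$ and
$$[\![Q]\!]=|Q(xy_+)|+|Q(xy_-)|+|Q(xx^T)|+\sup_{|\beta|\le\rho}\big|Q(xx^T\mathbb 1(y<x^T\beta))\big|.$$
We use three facts.

**(F1)** On $[0,1]\times\{|\beta|\le\rho\}$, the norms of $H_Q,g_Q,q_Q$ and the Lipschitz constants of $g_Q,q_Q$ are at most $C[\![Q]\!]$. This follows from (A.1) and $w_\tau(t)=\tau+(1-2\tau)\mathbb 1(t<0)$.

**(F2)** $H_P$ is Lipschitz in $(\tau,\beta)$. Indeed, given $x$, the probability that $y$ lies between $x^T\beta$ and $x^T\beta'$ is at most $C|x||\beta-\beta'|$.

**(F3)** An empirical measure $Q$ of $n'$ observations satisfies $E[\![Q-P]\!]^2\le C/n'$. Also, $[\![\tilde P-P]\!]=O_p(m^{-1/2})$, and $m\ge n^{4/9}K_1^{5/9}\ge N^{4/9}$.

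To prove (F3), recall that for a VC class with envelope $F$, the supremum of the empirical process has second moment at most $PF^2$ times a constant depending on the VC index [24, Theorems 2.6.7 and 2.14.1]. The entries of $xx^T\mathbb 1(y<x^T\beta)$ form such classes, with $F=|x|^2$. This gives the first claim.

The same bound applies to rounded observations around their own law $P'$. Rounding changes the indicator only when $|y-x^T\beta|\le C/m$. Hence $[\![P'-P]\!]\le C/m$ by (C1)–(C2), which gives the second claim.

**Lemma 1.** The curves $A$ and $\beta_0'$ are Lipschitz. If $Q$ is a probability measure and $\epsilon=[\![Q-P]\!]$ is small enough, then
$$\|\beta_Q-\beta_0\|_\infty+\mathrm{Lip}(\beta_Q-\beta_0)\le C\epsilon,\qquad\|\beta_Q-\beta_0-A\,Q\psi\|_\infty\le C\epsilon^2.$$

*Proof:* By (A.1), $\bar H_Q(\beta_Q-\beta_0)=Q\psi=g_{Q-P}(\cdot,\beta_0)$. The matrix $\bar H_Q$ has a bounded inverse, so $\|\beta_Q-\beta_0\|_\infty\le C\epsilon$. Then (F1)–(F2) give $|\bar H_Q-A^{-1}|\le C\epsilon$, and the expansion follows.

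Subtracting the estimating equations at two levels gives
$$\frac{\beta_Q(\tau')-\beta_Q(\tau)}{\tau'-\tau}=\bar H_Q^{-1}q_Q(\beta_Q(\tau)),$$
where $\bar H_Q$ is now taken at level $\tau'$, between $\beta_Q(\tau)$ and $\beta_Q(\tau')$. By (F1)–(F2) and the supremum bound, the right sides for $Q$ and $P$ differ by at most $C\epsilon$. This is the Lipschitz bound.

For $Q=P$, the identity shows that $\beta_0$ is Lipschitz and $\beta_0'=A\,q_P(\beta_0)$. Hence $A$ and $\beta_0'$ are Lipschitz. ∎

It follows that $\|\psi\|_\infty+\mathrm{Lip}(\psi)\le C(|x|^2+|x||y|)$, which is square integrable. A class that is Lipschitz in a bounded Euclidean parameter, with square integrable envelope and Lipschitz constant, is Donsker [25, Example 19.7]. Therefore
$$\sqrt N\,A\bar P_K\psi\Rightarrow G,\qquad\|\beta_N-\beta_0-A\bar P_K\psi\|_\infty=O_p(1/N).\tag{A.2}$$

We turn to the code. Define $\|u\|_*^2=\sum_{\ell\ge\ell_0}2^{\ell/2}\sum_i|u_{\ell i}|^2$. Since $|u_{\ell i}|\le\min\{2\|u\|_\infty,2^{-\ell}\mathrm{Lip}(u)\}$, summing geometric series gives
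$$\|u\|_*^2\le CD^{-1/2}\mathrm{Lip}(u)^2,\qquad\|u\|_*^2\le C\|u\|_\infty^{1/4}\mathrm{Lip}(u)^{7/4}.\tag{A.3}$$
Tents of the same level have disjoint interiors, and $E\max_i|\zeta_{\ell i}|\le C\sqrt{\ell+1}$. So (2) converges uniformly almost surely, and
$$E\|W\|_\infty\le\sqrt{\operatorname{tr}\Omega}+C\sigma,\qquad E\|W-\iota(\zeta)\|_2^2\le C\sigma^2D^{-1/2}.\tag{A.4}$$

The sampling argument in the next lemma is that of [17], [19]. We include it because we also need a variance bound.

**Lemma 2.** Let $u$ be Lipschitz and $v=v(u)$. The encoder stops almost surely, and $Y_{i^*}-u\sim\nu_\Omega$. Moreover, $\ln i^*\le\Upsilon$ for a random variable with
$$E\Upsilon\le1+\ln2+\tfrac12\ln\det(I+\Omega^{-1}\Xi)+\tfrac12\operatorname{tr}\big[(\Omega+\Xi)^{-1}(vv^T-\Xi)\big]+\frac{\|u\|_*^2}{2\sigma^2},$$
$$\operatorname{Var}\Upsilon\le C_D\big(1+v^T\Omega^{-1}v+\sigma^{-2}\|u\|_*^2\big).$$

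*Proof:* Since $\|u\|_*<\infty$, the Cameron–Martin formula for independent Gaussian coordinates shows that $F_u$ exists. It also gives
$$\ln F_u(u+W)=\tfrac12\ln\det(I+\Omega^{-1}\Xi)+\tfrac12(v+\zeta)^T(\Omega+\Xi)^{-1}(v+\zeta)-\tfrac12\zeta^T\Omega^{-1}\zeta+\frac{\|u\|_*^2}{2\sigma^2}+\frac{\|u\|_*}{\sigma}\zeta',\tag{A.5}$$
where $\zeta'$ is standard normal and independent of $\zeta$.

Induction on $i$ gives $\Pr(i^*\ge i)=\alpha_i$ and
$$\Pr(i^*=i,\ Y_i\in dY)=\big[\min(F_u,\theta_i)-\min(F_u,\theta_{i-1})\big]\,\nu_{\Omega+\Xi}(dY).$$
The $\alpha_i$ decrease to zero, since otherwise $\theta_i\to\infty$, which itself forces $\alpha_i\to0$. Summing over $i$ shows that $Y_{i^*}$ has density $F_u$.

Acceptance requires $F_u(Y_{i^*})>\theta_{i^*-1}\ge(i^*-1)\alpha_{i^*}$. Hence
$$\ln i^*\le\Upsilon:=\ln F_u(Y_{i^*})+\ln\big(1+1/F_u(Y_{i^*})\big)+\ln(1/\alpha_{i^*}).$$
Because $E[1/F_u(Y_{i^*})]\le1$, the second term has mean at most $\ln2$ and a bounded second moment. For $l=1,2$, the third term satisfies
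$$E\ln^l(1/\alpha_{i^*})=\sum_i(\alpha_i-\alpha_{i+1})\ln^l(1/\alpha_i)\le\int_0^1\ln^l(1/t)\,dt=l.$$
The mean and the variance bound for the first term follow from (A.5). ∎

**Lemma 3.** Fix $D$, and suppose that $\sigma\le1$ and $|\Omega|=O_p(1)$. Both pilots $b\in\{\tilde\beta,\bar\beta\}$ satisfy $\mathrm{Lip}(b-\beta_0)=O_p(n^{-1/2})$, and
$$\|\tilde\beta-\beta_0\|_\infty=O_p(m^{-1/2}),\qquad\|\bar\beta-\beta_0\|_\infty=O_p((nK_1)^{-1/2}).$$
With $\bar W=K^{-1/2}\sum_kW_k$ from the last update, uniformly on $\mathcal T$,
$$\sqrt N(\hat\beta-\beta_0)=A\big(\sqrt N\bar P_K\psi+\bar W\big)+O_p(N^{-1/6}).\tag{A.6}$$

*Proof:* The claims for $\tilde\beta$ follow from Lemma 1 and (F3).

Consider an update with $K'\ge K_1$, and put $N'=nK'\ge m$. Suppose $\|b-\beta_0\|_\infty=O_p(\epsilon)$, where $N'^{-1/2}\le\epsilon\le m^{-1/2}$. Given the data and earlier rounds, the errors $W_2,\ldots,W_{K'}$ are independent with law $\nu_\Omega$. So $W'=K'^{-1/2}\sum_kW_k$ has supremum norm $O_p(1)$, by (A.4).

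The first-order condition for (1), together with (A.1), gives
$$\bar H_{\tilde P}\,(b^+-b)=\hat g=\bar P_{K'}\psi+N'^{-1/2}W'-\bar H_{\bar P_{K'}}(b-\beta_0).$$
The right side is uniformly $O_p(\epsilon)$, and therefore so is $b^+-b$. By (F1)–(F3), both averaged Hessians equal $A^{-1}+O_p(m^{-1/2})$ uniformly. Thus
$$b^+-\beta_0=A\big(\bar P_{K'}\psi+N'^{-1/2}W'\big)+O_p(\epsilon m^{-1/2}).\tag{A.7}$$

Apply this to the first update, with $\epsilon=m^{-1/2}$. Since $m^2\ge nK_1$, we get $\|\check\beta-\beta_0\|_\infty=O_p((nK_1)^{-1/2})$. Now
$$\bar\beta-\beta_0=(I-\Pi_J)(\tilde\beta-\beta_0)+\Pi_J(\check\beta-\beta_0).$$
Its supremum norm is at most $J^{-1}\mathrm{Lip}(\tilde\beta-\beta_0)+\|\check\beta-\beta_0\|_\infty$. Its Lipschitz constant is at most $2\,\mathrm{Lip}(\tilde\beta-\beta_0)+CJ\|\check\beta-\beta_0\|_\infty$. These bounds prove the claims for $\bar\beta$.

Finally, apply (A.7) with $K'=K$ and $\epsilon=(nK_1)^{-1/2}$. Since $m\ge n^{1/3}K_1^{2/3}$, we have $nK_1m\ge N^{4/3}$. This gives (A.6). ∎

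**Lemma 4.** Under the assumptions of Lemma 3, in each update
$$\sum_{k\le K'}\big(|v(U_k)|^2+\|U_k\|_*^2\big)=O_p(K').$$
If $K\to\infty$, then in the last update, in probability,
$$\frac1K\sum_{k\ge2}v(U_k)v(U_k)^T\to\Xi_D:=E[v(\psi)v(\psi)^T],\qquad\frac1K\sum_{k\ge2}\|U_k\|_*^2\to E\|\psi\|_*^2\le CD^{-1/2}.$$

*Proof:* Put $\mathbb G_k=\sqrt n(P_k-P)$ and $Z_k=1+[\![\mathbb G_k]\!]$, so that $EZ_k^2\le C$. Write $U_k=\mathbb G_k\psi+R_k$, where
$$R_k=g_{\mathbb G_k}(\cdot,b)-g_{\mathbb G_k}(\cdot,\beta_0)-\sqrt n\,\bar H_P\,(b-\beta_0).$$
By (F2), $\bar H_P$ has Lipschitz constant at most $C(1+\mathrm{Lip}(b))$ in $\tau$. The event $\|b-\beta_0\|_\infty\le1$ has probability tending to one. On it, (F1) and Lemma 3 give
$$\|R_k\|_\infty\le CZ_k\sqrt n\|b-\beta_0\|_\infty,\qquad\mathrm{Lip}(R_k)\le Z_k\,O_p(1),$$
where the $O_p(1)$ factor is the same for all $k$.

By (A.3), $|v(R_k)|+\|R_k\|_*\le Z_kO_p(1)$. The same bound holds for $\mathbb G_k\psi$ by (F1), and the first claim follows.

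In the last update, $\sqrt n\|b-\beta_0\|_\infty=O_p(K_1^{-1/2})=o_p(1)$. So the second bound in (A.3) improves the estimate for $R_k$ to $Z_ko_p(1)$. By Cauchy–Schwarz, we may replace $U_k$ by $\mathbb G_k\psi$ in both averages.

Expand each average over pairs of observations on the same machine. The diagonal terms converge by the law of large numbers. The terms for distinct unordered pairs are centered and uncorrelated, and their total variance is at most $C_DKn^2/N^2=C_D/K$. ∎

**Lemma 5.** The eigenvalues of $\Gamma$, and those of the covariance operator of $A\Pi_D\psi$, are at most $Cj^{-3}$, uniformly in $D$. For each $B>0$ there is a unique $\mu>0$ with $\sum_jr_\mu(\lambda_j)=B\ln2$, and
$$V(B)=\sum_j\omega_\mu(\lambda_j)\in(0,\infty).$$

*Proof:* Let $u$ be $\psi$ or $\Pi_D\psi$, so that $E\,\mathrm{Lip}(u)^2\le C$. For every $j$, the curve $A\Pi_ju$ lies in a fixed space of dimension $p(j+1)$, and $E\|Au-A\Pi_ju\|_2^2\le Cj^{-2}$. The eigenvalues after the first $p(j+1)$ therefore sum to at most $Cj^{-2}$. Monotonicity gives the first claim.

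Next, $\Gamma\ne0$ by (C1)–(C2). Also $r_\mu(\lambda)\le\sqrt{\lambda/(4\mu)}$ and $\omega_\mu(\lambda)\le\sqrt{\mu\lambda}$. So both series converge, and $\sum_jr_\mu(\lambda_j)$ decreases continuously and strictly from $\infty$ to $0$.

For $\lambda>0$ we have $\omega_\mu(\lambda)=\lambda/(e^{2r_\mu(\lambda)}-1)$. Differentiation in $r$ shows that
$$\frac{\lambda}{e^{2r}-1}+2\mu r\ge\omega_\mu(\lambda)+2\mu r_\mu(\lambda)\qquad(r>0).\tag{A.8}$$
Summing over $j$ shows that $B_j=r_\mu(\lambda_j)/\ln2$ attains (5). ∎

### B. Proof of Theorem 1

Step 1 of the algorithm uses at most $CK_1\log(2K_1)\le CK$ bits in expectation. By Lemma 2 and (3), the conditional expected length of a worker's message in an update is at most
$$C\big\{1+\sigma^{-2}(|v(U_k)|^2+\|U_k\|_*^2)\big\}.$$
By Lemma 4 and Markov's inequality, the total length is $O_p(KB^{2/3})=o_p(KB)$. The budget is thus respected with probability tending to one.

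By (A.4), $\|\bar W\|_\infty=O_p(B^{-1/3})$. The theorem now follows from (A.2) and (A.6). ∎

### C. Proof of Theorem 2

*Code parameters.* Lemma 1 and (F1)–(F3) give $\tilde A\to A$ uniformly, in probability. Hence $M\to M_D$, where $v^TM_Dv=\|A\iota(v)\|_2^2$.

Evaluate $\tilde\psi$ at a possibly rounded observation and $\psi$ at the original one. With probability tending to one, they differ by at most $C(\|\tilde\beta-\beta_0\|_\infty+m^{-1})(1+|x|^2+|y|)$. So $\Xi\to\Xi_D\ne0$ by the law of large numbers. By continuity, $\hat\mu\to\mu_D$ and $\Omega\to\Omega_D$ in probability, where $\mu_D$ and $\Omega_D$ are defined as in (4) from $M_D$ and $\Xi_D$.

*Budget.* We have $M^{1/2}\Omega M^{1/2}\succ\omega_{\hat\mu}(\hat\Gamma)$, and $1+\lambda/\omega_\mu(\lambda)=e^{2r_\mu(\lambda)}$ for $\lambda>0$. Therefore
$$\tfrac12\ln\det(I+\Omega^{-1}\Xi)\le\operatorname{tr}r_{\hat\mu}(\hat\Gamma)=B_*\ln2.$$
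Also $|\Omega^{-1}|\le D$. By Lemmas 2 and 4, steps 1 and 2 together use $O_p(K_1\log(2K_1))=o_p(K)$ bits.

In the last update, the variables $\Upsilon_k$ of Lemma 2 are independent given the data and earlier rounds. Their average has conditional variance $O_p(1/K)$. By Lemma 4, the average of the trace terms in their means tends to zero. Hence
$$\frac1{K-1}\sum_{k\ge2}\log_2i_k^*\le B_*+1+\frac1{\ln2}+CD^{-1/2}+o_p(1).$$
For large fixed $D$, this is at most $B_*+5/2$ with probability tending to one. The function $\mathrm{len}$ is increasing and concave, and $\mathrm{len}(B_*+5/2)\le B-1/2$. The budget is therefore respected with probability tending to one.

*Limit law.* Given the data and earlier rounds, $\bar W$ is distributed as $\sqrt{1-1/K}$ times a curve with law $\nu_\Omega$. It thus converges to $W^{(D)}\sim\nu_{\Omega_D}$ and is asymptotically independent of the data. The stated limit follows from (A.2) and (A.6).

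*Local risk.* Since $[\![P^h-P]\!]=O(N^{-1/2})$, Lemma 1 gives, uniformly over bounded $h$,
$$\sqrt N(\beta_{P^h}-\beta_0)=t(h)+O(N^{-1/2}),\qquad t(h)=P[(h^Ts)A\psi].\tag{A.9}$$
If $h_N\to h$, the log-likelihood ratio of $P^{h_N}$ to $P$ for the full sample is
$$\sqrt N\bar P_K(h^Ts)-\tfrac12P(h^Ts)^2+o_p(1).$$
By Le Cam's third lemma [25, Chapter 6], the limit of $\sqrt N(\hat\beta-\beta_0)$ under $P^{h_N}$ is shifted by $t(h)$. By (A.9), $\sqrt N(\hat\beta-\beta_{P^{h_N}})$ then has the limit $G+AW^{(D)}$ for every such sequence. Compactness of $[-c,c]^d$ and monotone convergence in $\kappa$ give the formula for $\mathcal R$.

*Large $D$.* Let $\lambda_j^D$ be the eigenvalues of the covariance operator of $A\Pi_D\psi$. The nonzero ones are those of $M_D^{1/2}\Xi_DM_D^{1/2}$. Since $\operatorname{tr}M_D\le C$, equations (4) and (A.4) give
$$E\|AW^{(D)}\|_2^2=\sum_j\omega_{\mu_D}(\lambda_j^D)+O(D^{-1/2}).$$
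Because $E\|\Pi_D\psi-\psi\|_2^2\to0$, we have $\lambda_j^D\to\lambda_j$, with zeros appended if $\Gamma$ has finite rank.

Lemma 5 supplies the summable majorant $Cj^{-3/2}$. So $\sum_jr_\mu(\lambda_j^D)\to\sum_jr_\mu(\lambda_j)$ for every $\mu$. By strict monotonicity, $\mu_D$ tends to the value of $\mu$ that corresponds to $B_*$. Dominated convergence gives the limit $V(B_*)$. ∎

### D. Proof of Theorem 3

*Submodel.* Let $\chi_1,\ldots,\chi_d$ be orthonormal eigenfunctions of $\Gamma$ for $\lambda_1,\ldots,\lambda_d$. The variables $s_j^\circ=\lambda_j^{-1/2}\langle\chi_j,A\psi\rangle$ are centered and orthonormal. Truncating, centering and orthonormalizing them gives bounded, centered, orthonormal variables $s_j$ arbitrarily close to $s_j^\circ$ in $L^2(P)$. Then $a_j=P[s_j\langle\chi_j,A\psi\rangle]$ is arbitrarily close to $\sqrt{\lambda_j}$.

Give $h$ the prior density $\varrho(h)=\prod_jc^{-1}\cos^2(\pi h_j/(2c))$ on $[-c,c]^d$. Its Fisher information in each coordinate is $\pi^2/c^2$.

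Let $T$ be the projection of $\sqrt N(\hat\beta-\beta_0)$ onto a fixed $L^2$ ball containing all the curves $\sqrt N(\beta_{P^h}-\beta_0)$. Take $\kappa$ to be the squared diameter of this ball. By (A.9), the truncated loss is at least
$$\sum_{j\le d}\langle T-t(h),\chi_j\rangle^2-o(1).$$

*Information in the transcript.* Let $X_k$ denote the data on machine $k$. Let $\mathcal O$ consist of the seed, $X_1$ and the returned bits, padded to length $\lfloor KB\rfloor$. The score for $h$ is $K^{-1/2}\sum_kS_k$, where
$$S_k=\frac1{\sqrt n}\sum_{i=1}^n\frac{s(x_{ki},y_{ki})}{1+h^Ts(x_{ki},y_{ki})/\sqrt N}.$$
Under $P^h$, the summands are centered and bounded, and their covariance tends to $I_d$. Since $n\to\infty$, $S_k$ converges in law to $N(0,I_d)$, uniformly in $h$.

Given the seed and $X_1$, each returned bit constrains only the data of its sender. The set of $(X_2,\ldots,X_K)$ that produces a given transcript is therefore a product set. Hence the $X_k$ are conditionally independent given $(h,\mathcal O)$.

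Put $\delta_j=K^{-1}\sum_{k\ge2}E\operatorname{Var}(S_{kj}\mid h,\mathcal O)$, where $E$ includes the prior. The variance decomposition gives
$$E\Big(E\Big[K^{-1/2}\sum_kS_{kj}\,\Big|\,h,\mathcal O\Big]\Big)^2=1-\delta_j+o(1).$$
As in the van Trees inequality [26], integration by parts in $h_j$ gives
$$E\Big[\langle T-t(h),\chi_j\rangle\Big(\partial_j\ln\varrho+K^{-1/2}\sum_kS_{kj}\Big)\Big]=a_j.$$
Condition on $(h,\mathcal O)$ and apply Cauchy–Schwarz. Since the score is centered given $h$,
$$E\langle T-t(h),\chi_j\rangle^2\ge\frac{a_j^2}{1-\delta_j+\pi^2/c^2+o(1)}.\tag{A.10}$$

*Constraint on the $\delta_j$.* Fix $h$, and let $\mathsf I$ denote mutual information in nats. By independence,
$$\sum_{k\ge2}\mathsf I(X_k;\mathcal O)\le\mathsf I(X_2,\ldots,X_K;\mathcal O)\le KB\ln2.$$
For positive constants $\eta_1,\ldots,\eta_d$ and $L$, define
$$\Phi(S,z)=\tfrac12\min(|S|^2,L)-\sum_j\eta_j(S_j-z_j)^2.$$
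The Donsker–Varadhan inequality states that $\mathrm{KL}(Q\|Q')\ge Q\Phi-\ln Q'e^\Phi$. Apply it to the joint law of $(X_k,\mathcal O)$ and the product of its marginals:
$$\mathsf I(X_k;\mathcal O)\ge E_h\Phi\big(S_k,E_h[S_k\mid\mathcal O]\big)-\ln\sup_zE_he^{\Phi(S_k,z)}.$$
The functions $e^{\Phi(\cdot,z)}$ are bounded and Lipschitz, uniformly in $z$. So, up to a uniform $o(1)$, we may replace $S_k$ in the last expectation by $S\sim N(0,I_d)$. Removing the truncation and integrating bounds that expectation by $\prod_j(2\eta_j)^{-1/2}$.

Sum over $k\ge2$, divide by $K$ and average over $h$. Pass to a subsequence that attains the lower limit of the risk and along which $\delta_j\to\delta_j^*\in[0,1]$. Taking this limit and then letting $L\to\infty$, we obtain
$$B\ln2\ge\sum_j\Big(\tfrac12-\eta_j\delta_j^*+\tfrac12\ln(2\eta_j)\Big).$$
This holds for all positive $\eta_j$, so every $\delta_j^*$ is positive. Write $\delta_j^*=e^{-2r_j}$ and take $\eta_j=1/(2\delta_j^*)$. Then $\sum_jr_j\le B\ln2$.

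*Conclusion.* Insert this in (A.10), and let $c\to\infty$ and $s\to s^\circ$. By compactness, there are $r_j\ge0$ with $\sum_jr_j\le B\ln2$ such that
$$\mathcal R(\hat\beta)\ge\sum_{j\le d}\frac{\lambda_j}{1-e^{-2r_j}}\ge\sum_{j\le d}\big\{\lambda_j+\omega_\mu(\lambda_j)+2\mu r_\mu(\lambda_j)\big\}-2\mu B\ln2.$$
Here $1/0=\infty$, $\mu$ is as in Lemma 5, and the second inequality is (A.8). Letting $d$ increase to the rank of $\Gamma$ proves the bound.

Finally, suppose $\sqrt N\|\hat\beta-\beta_N\|_2\to0$ in probability. Then (A.2) and the Le Cam argument of Part C, applied in $L^2$, give $\mathcal R(\hat\beta)=\operatorname{tr}\Gamma$. This contradicts $V(B)>0$. ∎

### E. Proof of Theorem 4

We first prove that
$$j^4\lambda_j\to(\Lambda/\pi)^4.\tag{A.11}$$

*A perturbation principle.* Singular values of compact operators satisfy the Ky Fan inequalities
$$\mathsf s_{i+j-1}(X+Y)\le\mathsf s_i(X)+\mathsf s_j(Y),\qquad\mathsf s_{i+j-1}(XY)\le\mathsf s_i(X)\,\mathsf s_j(Y).$$
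Put $\mathcal N(X)=\limsup_jj^2\mathsf s_j(X)$. Optimizing the split of the index in the first inequality gives
$$\big|\mathcal N(X)^{1/3}-\mathcal N(Y)^{1/3}\big|\le\mathcal N(X-Y)^{1/3}.\tag{A.12}$$
The same bound holds with lower limits in place of the two upper limits on the left.

*The kink of the score.* For a square integrable random curve $u$, define $\mathcal K_u:L^2(P)\to L^2(\mathcal T;\mathbb R^p)$ by $\mathcal K_u\xi=E[\xi u]$. It is Hilbert–Schmidt and linear in $u$, and $\mathcal K_u\mathcal K_u^*=E[u\otimes u]$. Thus $\lambda_j=\mathsf s_j(\mathcal K_{A\psi})^2$.

Let $(\mathcal Ju)(\tau)=\int_{\tau_L}^\tau(\tau-t)u(t)\,dt$. Up to finite rank, $-\mathcal J$ is the Dirichlet Green operator of $-d^2/d\tau^2$. On an interval of length $l$, the scalar Green operator has eigenvalues $(l/(\pi i))^2$, $i\ge1$. In particular, $\mathcal N(\mathcal J)<\infty$.

Expectiles of a nondegenerate law increase strictly with the level [4]. By (C3), there is thus at most one level $\vartheta\in\mathcal T$ with $y=x^T\beta_0(\vartheta)$. Given $x$, this level has subprobability density $f(x^T\beta_0(\tau)\mid x)\,x^T\beta_0'(\tau)$.

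At $\vartheta$, the derivative of $\psi$ jumps by $(2\vartheta-1)xx^T\beta_0'(\vartheta)$. On either side it is Lipschitz with constant $C|x|^2$, by Lemma 1. Hence
$$\psi=\psi_0+\psi_1+\mathcal J\psi_2,\qquad\psi_1(\tau)=(2\vartheta-1)xx^T\beta_0'(\vartheta)\,(\tau-\vartheta)_+,$$
where $\psi_0$ is affine in $\tau$, $|\psi_2|\le C|x|^2$, and $\psi_1=0$ if $\vartheta$ does not exist.

The operator $\mathcal K_{A\psi_0}$ has finite rank. Since $\mathcal K_{\psi_2}$ is compact, $\mathcal N(A\mathcal J\mathcal K_{\psi_2})=0$. Integrating over $\vartheta$ gives $E[\psi_1\otimes\psi_1]=\mathcal J\Theta\mathcal J^*$. By (A.12), it therefore suffices to study the singular values of $A\mathcal J\Theta^{1/2}$.

*Localization.* Suppose first that $A$ and $\Theta$ are constant on each interval of a finite partition. Up to finite rank, $-\mathcal J$ is the direct sum of the Green operators of these intervals, because the difference maps into piecewise affine curves.

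For this direct sum, an interval of length $l$ contributes the singular values $\sqrt{\xi}\,(l/(\pi i))^2$, where $i\ge1$ and $\xi$ runs over the eigenvalues of $A\Theta A$ on that interval. The number of singular values above $\epsilon$ is therefore $\epsilon^{-1/2}\Lambda/\pi+O(1)$. This gives $j^2\mathsf s_j\to(\Lambda/\pi)^2$.

In general, $A$ and $\Theta^{1/2}$ are continuous, by Lemma 1, (C3) and dominated convergence. Approximate them uniformly by step functions. The resulting change in $A\mathcal J\Theta^{1/2}$ has $\mathcal N\to0$, and the corresponding values of $\Lambda$ converge. Now (A.12) proves (A.11).

*Evaluation of $V$.* Suppose $\Lambda>0$, and put $j_\mu=(\Lambda/\pi)(4\mu)^{-1/4}$. As $B\to\infty$, the value $\mu$ of Lemma 5 tends to zero. By (A.11) and comparison of monotone sums with integrals,
$$B\ln2\sim j_\mu\int_0^\infty\operatorname{arcsinh}(t^{-2})\,dt=j_\mu\gamma,$$
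$$V(B)\sim\mu j_\mu\int_0^\infty\big(1-e^{-2\operatorname{arcsinh}(t^{-2})}\big)dt=\mu j_\mu\int_0^\infty\frac{2e^{-2r}}{\sqrt{\sinh r}}\,dr.$$
Substituting $z=e^{-2r}$ shows that $\gamma=2^{-1/2}\,\mathrm{Beta}(\tfrac14,\tfrac12)$, and that the last integral is $2^{1/2}\,\mathrm{Beta}(\tfrac54,\tfrac12)=2\gamma/3$. Since $\mu=(\Lambda/\pi)^4/(4j_\mu^4)$,
$$V(B)\sim\frac{\gamma^4\Lambda^4}{6\pi^4(B\ln2)^3}=c_*\Lambda^4B^{-3}.$$

If $\Lambda=0$, replace $\lambda_j$ by $\lambda_j+\epsilon j^{-4}$, which can only increase (5), and let $\epsilon\to0$. This gives $B^3V(B)\to0$.

In both cases, the theorem follows from (6) and $B_*/B\to1$. ∎
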